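# Pooled Intraday Trades: Poisson Approximation without Independence or Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An intraday trades profile is usually estimated from the trade times of $n$ days pooled on one clock. We bound the relative entropy between the pooled times and a Poisson process. Trades must have finite mean and a stochastic intensity given the whole past, but days need not be independent, mixing or stationary. Under a second moment condition, implied by summable autocovariances of the intensity, the relative entropy is $O(\ln n)$, and this order is attained. It becomes bounded if a fixed fraction of the trades, however small, is deleted at random. Any guarantee that holds with probability tending to one for Poisson data then holds for the thinned data. Without the second moment condition, the relative entropy after deletion is at most a constant times the expected divergence of the pooled intensity from its target. The constant depends only on the fraction deleted. This inequality extends to all marked point processes with continuous compensator and finite mean, and it is false without deletion.

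**Key Words:** compensator; contiguity; counting process; relative entropy; thinning.

**JEL Codes:** C14, C58.

## 1 Introduction

The trades profile is the expected intensity of trading at each time of the day. Sancetta (2021) estimates it by pooling $n$ days and applying a fused Lasso to the binned counts. Histograms, scan statistics and change point estimators use the same pooled data.

There is an extensive theory for such procedures when the data are Poisson (e.g. Alaya et al., 2015). Sancetta cannot use it, in part because the intensity of trades is stochastic. He therefore analyses one estimator directly, assuming geometric mixing across days. This leaves open whether the Poisson theory as a whole survives dependence.

We address that question by comparing laws. The relative entropy of the full trading record with respect to (w.r.t.) a Poisson process is typically of order $n$. We show that pooling removes almost all of it, even when each day reacts to the exact trade times of all earlier days. No binning is involved, so the results hold at every time resolution.

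### 1.1 Paper Outline and Contribution

Section 2 contains the main results. All of them assume a stochastic intensity given the whole past. Under a second moment condition with constant $V$, Theorem 1 bounds the relative entropy of the pooled trades by $V(\ln n+2)/2$. It also gives a bound free of $n$ after a small randomisation, which either deletes trades or adds artificial ones. Theorem 2 bounds the relative entropy of the randomised data without the second moment condition. Theorem 3 shows that the logarithm and the randomisation are needed.

Corollary 1 transfers Poisson guarantees to dependent data. Theorem 4 transfers limit laws of stable statistics, when trades are added and the fluctuations of the intensity satisfy a compactness condition. Section 3 covers general marks and random targets. Section 4 concludes, and the Appendix has the proofs.

### 1.2 Relation to Existing Technical Results

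Classical martingale bounds control the total variation distance to a Poisson law by an $L_1$ distance between compensators (Freedman, 1974, Brown, 1983, Kabanov et al., 1983). Here that distance is typically of order $\sqrt n$ even after pooling, so such bounds are uninformative. Stein's method gives improvements for counts and in Wasserstein distances (Barbour and Brown, 1992, Chen and Xia, 2011, Cong et al., 2019). These do not control every function of the trade times. Martingale inequalities can handle particular estimators (Hansen et al., 2015).

Bounded divergence after discarding labels is known for broken samples (Bai and Hsing, 2005, Jiao et al., 2025) and permutation mixtures (Han and Niles-Weed, 2024). There, the units are independent and each contributes one or two points. We are not aware of comparable bounds under general feedback between the units.

The proofs adapt three known ideas.

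- A process whose compensator is completed to a deterministic one has Poisson counts. This goes back to Watanabe (1964) and Freedman (1974).
- An unexpected shift can be absorbed by added noise, or spread over the remaining time. See Bobkov et al. (2001) and Eldan et al. (2020) for the Gaussian case.
- Two channels can be compared one coordinate at a time (Körner and Marton, 1977). Kim et al. (2016) make related comparisons of attenuation and background noise in Poisson channels.

## 2 The Model

Trades are the jumps of a counting process $N$ on $(0,n]$, and day $i$ is the interval $(i-1,i]$. For $t\in(0,1]$ let $N^{(i)}(t)=N(i-1+t)-N(i-1)$. If $N$ has intensity $\lambda$, let $\lambda^{(i)}(t)=\lambda(i-1+t)$. The pooled trades and the pooled intensity are

$$S=\sum_{i=1}^n N^{(i)},\qquad \Lambda(t)=\sum_{i=1}^n\lambda^{(i)}(t).$$

The profile $h$ is a positive integrable function on $(0,1]$.

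**Regularity Conditions.**

**Condition 1** *(Intensity) The process $N$ has a finite predictable intensity $\lambda$ w.r.t. some filtration satisfying the usual conditions, and $\mathbb EN(n)<\infty$.*

**Condition 2** *(Moments) There is a finite $V$, independent of $n$, such that for all real $a_1,\dots,a_n$,*

$$\mathbb E\int_0^1\Big(\sum_{i=1}^n a_i\big[\lambda^{(i)}(t)-h(t)\big]\Big)^2\frac{dt}{h(t)}\le V\sum_{i=1}^n a_i^2 .$$

**Remarks on Dependence.** Define

$$c_{ij}=\mathbb E\int_0^1\big(\lambda^{(i)}-h\big)\big(\lambda^{(j)}-h\big)h^{-1}dt .$$

Condition 2 holds with $V=\sup_i\sum_j|c_{ij}|$ when this is finite.

For example, consider a linear Hawkes process in its periodic regime, with baseline bounded away from zero and infinity. Let its kernel be bounded and nonincreasing, with integral less than one. Its resolvent $\psi$ is integrable and satisfies $\sup_u\sum_i\psi(i+u)<\infty$. The centred intensity is the convolution of $\psi$ with the martingale part of $N$. The martingale isometry and the Cauchy–Schwarz inequality then give Condition 2. Power law tails are allowed.

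In Condition 1 the intensity is conditional on earlier days as well as on the current one. Sancetta (2021) only conditions on the current day, which would not suffice here. If every second day were a copy of the preceding Poisson day, $S$ would have double points.

Independent days can be run in parallel, and then $\Lambda$ is an intensity for $S$. This fails under feedback across days, because $\Lambda(t)$ can depend on trades that occurred after time $t$ on earlier days. That is the main difficulty.

### 2.1 Notation

Write $\Pi(g)$ for a Poisson process with intensity $g$. When it is added to another process, it is independent of it. For $p\in(0,1)$, $S_p$ is obtained by keeping each point of $S$ independently with probability $p$.

The relative entropy of the law of $X$ w.r.t. that of $Y$ is $D(X\|Y)$. Let $\phi(x)=x\ln x-x+1$ and

$$K(f,g)=\int\phi(f/g)\,g\,dt=D\big(\Pi(f)\|\Pi(g)\big)\le\int\frac{(f-g)^2}{g}\,dt .$$

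Finally, for $\delta>0$,

$$p(\delta)=1-\delta\ln(1+1/\delta)\in(0,1).$$

Every $p=1-q<1$ satisfies $p\le p(\delta)$ for $\delta=q/(2\ln(e/q))$.

### 2.2 Distance from the Poisson Model

**Theorem 1** *Suppose that Conditions 1 and 2 hold. Then*

$$D\big(S\|\Pi(nh)\big)\le\frac V2(\ln n+2). \tag{1}$$

*For every $\delta>0$ and $p\le p(\delta)$,*

$$D\big(S_p\|\Pi(pnh)\big)\le D\big(S+\Pi(\delta nh)\,\|\,\Pi((1+\delta)nh)\big)\le\frac V2\ln\Big(1+\frac1\delta\Big). \tag{2}$$

*If moreover $c_{ij}=c_{i-j}$ for a fixed absolutely summable sequence, and $V_0=\sum_{k\in\mathbb Z}c_k$, then*

$$\limsup_{n\to\infty}\frac{D(S\|\Pi(nh))}{\ln n}\le\frac{V_0}2. \tag{3}$$

After randomisation, we need no information on how the intensity is divided among the days.

**Theorem 2** *Suppose that Condition 1 holds. For every positive integrable $g$, every $\delta>0$ and every $p\le p(\delta)$,*

$$D\big(S_p\|\Pi(pg)\big)\le D\big(S+\Pi(\delta g)\,\|\,\Pi((1+\delta)g)\big)\le\Big(1+\frac1\delta\Big)\,\mathbb EK(\Lambda,g). \tag{4}$$

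If $S$ were Poisson conditionally on $\Lambda$, convexity would give the bound $\mathbb EK(\Lambda,g)$. Theorem 2 says that, after randomisation, arbitrary feedback from trades to intensity costs only a constant factor.

### 2.3 Sharpness

**Theorem 3**

1. *There is a stationary sequence of days with geometrically decaying beta mixing coefficients, $\lambda\in\{1/2,3/2\}$, $h=1$ and $V_0=1$, such that $D(S\|\Pi(n))/\ln n\to1/2$. For this sequence, the total variation distance between $S$ and $\Pi(n)$ tends to one.*
2. *Let $0<\eta\le1/60$. Suppose that the first term in (4) with $p=1-\eta$, or the second with $\delta=\eta$, is always at most $C\,\mathbb EK(\Lambda,g)$. Then $C\ge1/(300\eta)$. No finite $C$ works for $D(S\|\Pi(g))$.*

Hence the coefficient in (3) is attained. As the randomisation vanishes, the constant in (4) has the right order for added trades. For deleted trades it has the right order up to a logarithm.

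### 2.4 Consistency

Think of $\mathcal A_n$ as the set of samples on which some procedure fails.

**Corollary 1** *Suppose that Condition 1 holds, and fix $p<1$.*

1. *Under Condition 2, $\Pr(\Pi(pnh)\in\mathcal A_n)\to0$ implies $\Pr(S_p\in\mathcal A_n)\to0$.*
2. *Under Condition 2, if $\Pr(\Pi(nh)\in\mathcal A_n)$ decays faster than every power of $n$, then $\Pr(S\in\mathcal A_n)\to0$.*
3. *Suppose instead that $(\lambda^{(i)})$ is stationary and ergodic in $L_1$, with mean $h$ and $\mathbb EK(\lambda^{(1)},h)<\infty$. If $\Pr(\Pi(pnh)\in\mathcal A_n)$ decays exponentially, then $\Pr(S_p\in\mathcal A_n)\to0$.*

The first statement is contiguity. Suppose that an estimator, given Poisson data, finds the number of jumps of $h$ and locates them with error $O_p(1/n)$. Under Conditions 1 and 2 it does the same on dependent data from which one trade in a hundred has been deleted at random. Every other rate in probability transfers in the same way. Deletion requires no knowledge of $h$ or of the dynamics.

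### 2.5 Asymptotic Distribution

Contiguity does not preserve critical values. To obtain these we use added trades and a further condition. Let $U_n=(\Lambda-nh)/(\sqrt n\,h)$.

**Condition 3** *(Fluctuations) For every $\epsilon>0$ there is a finite set $\mathcal V$ of bounded functions such that*

$$\limsup_n\mathbb E\min_{v\in\mathcal V}\int(U_n-v)^2h\,dt<\epsilon .$$

This holds if $U_n$ is tight in $L_2(h\,dt)$ and its squared norm is uniformly integrable.

Fix an integrable $d\ge\delta h$, for some $\delta>0$. If $h$ is bounded, any positive constant will do. Let $\Pi_n=\Pi(n(h+d))$. Call statistics $F_n$ with values in $[0,1]$ *stable* if, for every bounded $v\ge0$,

$$F_n\big(\Pi_n+\Pi(\sqrt n\,vh)\big)-F_n(\Pi_n)\to0\quad\text{in probability}.$$

Stability is checked in the Poisson model alone.

**Theorem 4** *Suppose that Conditions 1 and 3 hold and that $F_n$ is stable. Then*

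$$\mathbb EF_n\big(S+\Pi(nd)\big)-\mathbb EF_n(\Pi_n)\to0 .$$

**Corollary 2** *Suppose that Conditions 1 and 3 hold and that $h$ and $d$ are bounded. Divide the day into $L$ equal bins, where $L\to\infty$ at any rate. Fix $\alpha\in(0,1)$. Choose $[a_l,b_l]$ so that the count of $\Pi_n$ in bin $l$ falls on each side of it with probability at most $\alpha/(2L)$. Then, with probability at least $1-\alpha-o(1)$, all bin counts of $S+\Pi(nd)$ lie in their intervals.*

Inverting these intervals gives a simultaneous band for the binned profile. No covariance matrix has to be estimated, even if $L/n\to\infty$.

## 3 Extensions

### 3.1 Volumes and Other Marks

Theorem 2 does not rely on the structure of days. Let $N$ be a marked point process on $(0,\infty)\times E$, with $E$ a standard Borel space and at most one point at each time. Suppose that its compensator $\nu$ is continuous in time. Define

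$$S(\cdot)=N((0,\infty)\times\cdot),\qquad A(\cdot)=\nu((0,\infty)\times\cdot),$$

and suppose that $\mathbb EA(E)<\infty$. A mark might record the time of day, the size and the instrument of a trade.

For a finite measure $G$, let $\Pi(G)$ have mean measure $G$, and set

$$K(A,G)=\int\phi\Big(\frac{dA}{dG}\Big)dG,\qquad\chi^2(A,G)=\int\Big(\frac{dA}{dG}-1\Big)^2dG .$$

Both are infinite unless $A\ll G$.

**Theorem 5** *In this setting, for every finite $G$, every $\delta>0$ and every $p\le p(\delta)$,*

$$D\big(S_p\|\Pi(pG)\big)\le D\big(S+\Pi(\delta G)\,\|\,\Pi((1+\delta)G)\big)\le\Big(1+\frac1\delta\Big)\mathbb EK(A,G).$$

Theorem 2 is the case where the mark is the time of day.

### 3.2 Conditioning on Realised Activity

The target can also be chosen after the event.

**Theorem 6** *In the setting of Section 3.1, let $\hat G$ be a random finite measure, measurable w.r.t. the terminal sigma algebra. Suppose that it takes countably many values and has Shannon entropy $\mathcal H$. Then, for $p\le p(\delta)$,*

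$$\mathbb E\,D\big(S_p\mid\hat G\;\|\;\Pi(p\hat G)\big)\le\frac12\Big(1+\frac1\delta\Big)\mathbb E\chi^2(A,\hat G)+\Big(2+\frac1\delta\Big)\mathcal H ,$$

*where both laws on the left are conditional on $\hat G$.*

For example, let $\hat G$ have density $\hat kh$, where $\hat k$ is a random positive integer with $\mathbb E\hat k=O(n)$. Then $\mathcal H\le1+\ln\mathbb E\hat k$. If the $\chi^2$ term is bounded, the bound is $O(\ln n)$ however persistent the overall level of activity is.

## 4 Conclusion

Under a second moment condition, pooled trades are within $O(\ln n)$ of a Poisson process in relative entropy. A small random deletion makes the distance bounded. After deletion, the distance is controlled by the pooled intensity alone, whatever the dynamics.

Three limitations remain. We do not know whether the logarithmic loss for deletion in (4) is necessary. Theorem 4 is proved only for added trades. Finally, $V$ grows with the number of trades per day when the relative variability of the intensity is held fixed, so the bounds may be conservative for liquid instruments.

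## Appendix

### A.1 Proofs

We use standard properties of relative entropy (Dupuis and Ellis, 1997). It satisfies the chain rule and Pinsker's inequality, and it decreases under measurable maps. It is jointly lower semicontinuous under weak convergence. It is also the increasing limit of its restrictions to a generating sequence of sigma algebras.

#### A.1.1 Preparatory Lemmas

The first lemma constructs a measure under which the pooled process, once completed, is exactly Poisson.

**Lemma 1** *In the setting of Section 3.1, suppose that $A(E)$ is bounded by a constant. Let $r>0$ be bounded and predictable, and define*

$$Z=\exp\Big(\int\ln r\,dN-\int(r-1)\,d\nu\Big),\qquad B(dx)=\int_{s>0}r(s,x)\,\nu(ds,dx).$$

*Suppose that $B\le G'$ for a deterministic finite measure $G'$. Then $\mathbb EZ=1$. Under the probability with density $Z$, the sum of $S$ and a conditionally Poisson process with mean $G'-B$ is distributed as $\Pi(G')$.*

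*Consequently, for every deterministic finite measure $\Gamma$ and every event $\Omega_0$ of positive probability in the terminal sigma algebra,*

$$D\big(S+\Pi(\Gamma)\mid\Omega_0\,\|\,\Pi(G')\big)\le-\ln\Pr(\Omega_0)+\mathbb E\big[-\ln Z+K(\Gamma,G'-B)\mid\Omega_0\big]. \tag{A.1}$$

**Proof.** Let $A(E)\le T$ and $r\le C$, with $C\ge1$. For measurable $z:E\to(0,1]$, replace $r$ by $rz$ in the definition of $Z$. The result is the terminal value of an exponential local martingale, which is dominated by $e^TC^{S(E)}$. The exponential supermartingale for the constant $C$ gives $\mathbb EC^{S(E)}\le e^{(C-1)T}$. Hence the terminal value has mean one:

$$\mathbb E\Big[Z\,e^{\int(1-z)dB}\prod_{x\in S}z(x)\Big]=1 .$$

Taking $z=1$ gives $\mathbb EZ=1$. The added process contributes the factor $\exp(-\int(1-z)\,d(G'-B))$ to the generating functional. Under the density $Z$, the sum therefore has generating functional $\exp(-\int(1-z)\,dG')$, as required.

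By the chain rule, the right hand side of (A.1) is the relative entropy between the two joint laws of the data and the added process. Mapping each pair to its sum gives (A.1). ■

The next two lemmas compare deletion with addition. Let $\mathrm{kl}(a,b)$ be the relative entropy between Bernoulli laws with means $a$ and $b$.

**Lemma 2** *For $p,\theta,\varepsilon\in(0,1)$, let*

$$\Delta(x)=\mathrm{kl}\big(\theta+(1-\theta)x,\ \theta+(1-\theta)\varepsilon\big)-\mathrm{kl}(px,p\varepsilon).$$

*If $\Delta(0)\ge0$, then $\Delta\ge0$ on $[0,1]$.*

**Proof.** We have $\Delta(\varepsilon)=\Delta'(\varepsilon)=0$ and

$$\Delta''(x)=\frac{1-\theta}{(\theta+(1-\theta)x)(1-x)}-\frac p{x(1-px)} .$$

The ratio of the first term to the second is

$$\frac{1-\theta}{p}\cdot\frac{x}{\theta+(1-\theta)x}\cdot\frac{1-px}{1-x},$$

which increases strictly from zero to infinity. So for some $x_0$, $\Delta$ is strictly concave on $[0,x_0]$ and convex on $[x_0,1]$.

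If $\varepsilon\le x_0$, strict concavity would give $\Delta(0)<0$. Hence $\varepsilon>x_0$, and convexity gives $\Delta\ge0$ on $[x_0,1]$. On $[0,x_0]$ the function is concave with nonnegative end values. ■

**Lemma 3** *For every finite point process $X$ on $E$, every finite $G$ and every $p\le p(\delta)$,*

$$D\big(X_p\|\Pi(pG)\big)\le D\big(X+\Pi(\delta G)\,\|\,\Pi((1+\delta)G)\big).$$

**Proof.** Suppose that the right hand side is finite. By lower semicontinuity we may take $p<p(\delta)$.

Embed $E$ in $[0,1]$ and attach an independent uniform mark to each point. This changes neither side. The points of $X$ are now distinct points of the unit square. Partition the square into dyadic cells with masses $m_l$ under $G$ times Lebesgue measure. Then $\max_lm_l\to0$ as the partition is refined. Cells of mass zero contain no point of $X$ and are discarded.

Let $I_l$ indicate that $X$ has a point in cell $l$. Put $\varepsilon_l=1-e^{-m_l}$ and $\theta_l=1-e^{-\delta m_l}$. Let $\xi_l$ and $\eta_l$ be Bernoulli variables with means $\theta_l$ and $p$, all independent of each other and of $X$. Consider the vectors

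$$(I_l\vee\xi_l)_l\qquad\text{and}\qquad(I_l\eta_l)_l .$$

Compare them with product Bernoulli laws with means $\theta_l+(1-\theta_l)\varepsilon_l$ and $p\varepsilon_l$, respectively. The first vector records the cells occupied by $X+\Pi(\delta G)$. Its relative entropy is therefore at most the right hand side of the lemma.

With these parameters in Lemma 2,

$$\Delta(0)=m_l\big(p(\delta)-p\big)+o(m_l).$$

Hence $\Delta\ge0$ in every cell of a sufficiently fine partition.

Now replace $I_l\vee\xi_l$ by $I_l\eta_l$, one coordinate at a time, and change the reference law accordingly. Given the other coordinates, $I_l$ is Bernoulli with some random mean $x$, and is independent of $\xi_l$ and $\eta_l$. By the chain rule, the replacement lowers the relative entropy by $\mathbb E\Delta(x)\ge0$. So the second vector has no more relative entropy than the first.

Represent a binary vector by placing a point at a corner of each occupied cell. As the partition is refined, the second vector converges in law to $X_p$, and its reference law converges to that of $\Pi(pG)$. Lower semicontinuity completes the proof. ■

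The empty process gives equality at $p=p(\delta)$, so this threshold cannot be raised. Lemma 3 proves the first inequality in (2), (4) and Theorem 5.

#### A.1.2 Proof of Theorem 1

Fix $\kappa>0$. Suppose first that $\int_0^n\lambda$ is bounded by a constant. For a fixed time of day $t$, and $u\in(0,n]$, define

$$\rho(u)=\frac{\lambda^{(\lceil u\rceil)}(t)}{h(t)},\qquad w(u)=n+\kappa-u,\qquad M(u)=\int_0^u\frac{\rho(v)-1}{w(v)}\,dv .$$

The dependence on $t$ is suppressed. At time $t$ of day $i$, set

$$r^{(i)}(t)=\int_{i-1}^ie^{-M(u)}du .$$

This is a function of $h(t)$ and $\lambda^{(1)}(t),\dots,\lambda^{(i)}(t)$, so it is predictable in calendar time. It is bounded because $M\ge-\ln(1+n/\kappa)$.

Since $(we^{-M})'=-\rho e^{-M}$,

$$\sum_i\lambda^{(i)}r^{(i)}=h\int_0^n\rho e^{-M}du=(n+\kappa)h-\kappa he^{-M(n)} . \tag{A.2}$$

Apply Lemma 1 with densities $(n+\kappa)h$ for $G'$ and $\kappa h$ for $\Gamma$, and with no conditioning. We have $\mathbb E[-\ln Z]=\mathbb E\int(r-1-\ln r)\,d\nu$, and $r-1-\ln r$ is convex. By Jensen's inequality within each day, the bound (A.1) is at most $\mathbb E\int_0^1Jh\,dt$, where

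$$J=\int_0^n\rho\,(e^{-M}-1+M)\,du+\kappa\big(e^{-M(n)}-1+M(n)\big).$$

By (A.2) the exponential terms cancel, which leaves

$$J=-\int_0^n(\rho-1)\,du+\int_0^n\rho M\,du+\kappa M(n).$$

Substitute $\rho=1+wM'$ and integrate by parts. This gives

$$\int(\rho-1)=\kappa M(n)+\int M,\qquad\int\rho M=\int M+\frac\kappa2M(n)^2+\frac12\int M^2 .$$

Write $\sigma^2(u)=\mathbb E\int_0^1M(u)^2h\,dt$. We have shown that

$$D\big(S+\Pi(\kappa h)\,\|\,\Pi((n+\kappa)h)\big)\le\frac12\int_0^n\sigma^2(u)\,du+\frac\kappa2\sigma^2(n). \tag{A.3}$$

In general, stop $N$ when its compensator reaches $T$. The corresponding version of $M$ lies between $-\ln(1+n/\kappa)$ and $M$. Almost surely it equals $M$ for large $T$. Dominated convergence and lower semicontinuity extend (A.3) to $N$.

Next,

$$M(u)=\sum_ia_i(u)\Big(\frac{\lambda^{(i)}}h-1\Big),\qquad a_i(u)=\int_{(i-1,i]\cap(0,u]}\frac{dv}{w(v)} .$$

Condition 2 and the Cauchy–Schwarz inequality give

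$$\sigma^2(u)\le V\sum_ia_i(u)^2\le V\Big(\frac1{w(u)}-\frac1{n+\kappa}\Big).$$

Inserting this in (A.3) gives $(V/2)\ln(1+n/\kappa)$. The choice $\kappa=\delta n$ proves (2).

Now let $\kappa\downarrow0$. Then $\kappa\sigma^2(n)=O(\kappa\ln^2\kappa)\to0$, and the $a_i(u)$ increase to their values at $\kappa=0$. These satisfy

$$\sum_ia_i(u)^2\le\begin{cases}(n-u)^{-1}-n^{-1},&u\le n-1,\\ 1-n^{-1}+\ln^2(n-u),&n-1<u<n.\end{cases}$$

The integral of this bound is $\ln n+2$. By dominated convergence and lower semicontinuity, (A.3) holds at $\kappa=0$ without its last term. This proves (1).

For (3), keep $\kappa=0$, take $u\le n-1$, and extend $a_i=a_i(u)$ by zero to all integers. Then

$$\sigma^2(u)=V_0\sum_ia_i^2-\frac12\sum_kc_k\sum_i(a_{i+k}-a_i)^2 .$$

The sequence $(a_i)$ is nonnegative and unimodal. Both its maximum and its sum of squares are at most $1/(n-u)$. Hence

$$\sum_i(a_{i+k}-a_i)^2\le\frac2{n-u}\min\Big\{\frac{|k|}{n-u},1\Big\}.$$

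It follows that $\sigma^2(u)\le(V_0+o(1))/(n-u)$ as $n-u\to\infty$, uniformly in $n$. Integrating proves (3). ■

#### A.1.3 Proof of Theorems 2, 5 and 6

We may suppose that the bound to be proved is finite. By Lemma 3, applied conditionally on $\hat G$ for Theorem 6, it suffices to treat added points.

We make two further reductions. First, replace each mark by its cell in a finite partition of $E$. By Jensen's inequality this lowers $K$ and $\chi^2$, while refining the partition recovers the relative entropy. So take $E$ finite.

Second, stop the process when its total compensator reaches $T$. As $T\to\infty$, lower semicontinuity applies on the left. Dominated convergence applies on the right, because for $0\le y\le x$,

$$\phi(y)\le1+\phi(x),\qquad(y-1)^2\le1+(x-1)^2 .$$

Here $\mathbb E\hat G(E)<\infty$, since $1\le2x+(x-1)^2$.

Let $N_l$ count the points with mark $l$, and let $A_l$ be its compensator. Fix $G$ and put $m_l=G(\{l\})$. Discard the marks with $m_l=0$. On the event that the target is $G$, their compensators vanish, so they have no points almost surely. Define

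$$x_l=\frac{A_l(\infty)}{m_l},\qquad r(s,l)=\Big(\frac{A_l(s)}{m_l}\vee1\Big)^{-1-1/\delta}.$$

Use Lemma 1 with $G'=(1+\delta)G$ and $\Gamma=\delta G$. Since $A_l$ is continuous, $(G'-B)(\{l\})=m_lR(x_l)$, where

$$R(x)=\begin{cases}1+\delta-x,&x\le1,\\ \delta x^{-1/\delta},&x>1.\end{cases}$$

In particular $B\le G'$, however large the compensator becomes.

Let

$$X_G=\sum_l\int\ln\Big(\frac{A_l(s)}{m_l}\vee1\Big)dN_l(s).$$

Direct substitution gives

$$-\ln Z+K(\Gamma,G'-B)=\Big(1+\frac1\delta\Big)X_G+\sum_lm_l\Big(1-x_l+\delta\ln\frac\delta{R(x_l)}\Big).$$

For $x>1$ the last bracket equals $1-x+\ln x\le0$. For $x\le1$ it is at most $(1-x)^2/(2\delta)$, because $y-\ln(1+y)\le y^2/2$ for $y\ge0$. Therefore

$$-\ln Z+K(\Gamma,G'-B)\le\Big(1+\frac1\delta\Big)X_G+\frac1{2\delta}\sum_lm_l(1-x_l)_+^2 . \tag{A.4}$$

**Deterministic target.** Replacing $dN_l$ by $dA_l$ gives $\mathbb EX_G=\mathbb E\sum_lm_l\phi(x_l\vee1)$. Also $(1-x)^2/2\le\phi(x)$ on $[0,1]$. Then (A.1) and (A.4) prove Theorem 5, and hence Theorem 2.

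**Random target.** Let

$$Y_G=X_G-\frac12\sum_lm_l(x_l-1)_+^2 .$$

The subtracted term equals $\sum_l\int[(A_l/m_l)\vee1-1]\,dA_l$. So $e^{Y_G}$ is the terminal value of an exponential local martingale, and $\mathbb Ee^{Y_G}\le1$.

With $\pi(G)=\Pr(\hat G=G)$,

$$\mathbb E\big[\pi(\hat G)e^{Y_{\hat G}}\big]\le\sum_G\pi(G)\,\mathbb Ee^{Y_G}\le1 .$$

Jensen's inequality gives $\mathbb EY_{\hat G}\le\mathcal H$. Apply (A.1) with $\Omega_0=\{\hat G=G\}$, average over $G$, and use (A.4). The result is at most

$$\mathcal H+\Big(1+\frac1\delta\Big)\Big(\mathcal H+\frac12\mathbb E\chi^2(A,\hat G)\Big),$$

which proves Theorem 6. ■

#### A.1.4 Proof of Theorem 3

**Proof of Point (1).** Define an integer valued chain by $Q_i=Q_{i-1}+N^{(i)}(1)-1$. On day $i$, let the intensity be $3/2$ if $Q_{i-1}<0$, and $1/2$ otherwise.

The chain is irreducible and aperiodic. It satisfies a geometric drift condition with the function $e^{a|x|}$ for small $a>0$. Hence it is geometrically ergodic, and its stationary law has an exponential moment (Meyn and Tweedie, 1993, Ch. 15). Start it from that law. The days are then geometrically beta mixing, $h=1$, and $(c_k)$ is absolutely summable.

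We have $S(1)-n=Q_n-Q_0$. Also, $S(1)-\Lambda$ is the terminal value of a martingale and has variance $n$. Hence $Var(\Lambda)/n\to1$, so $V_0=1$.

The Shannon entropy of $Q_n-Q_0$ is bounded, and each Poisson probability with mean $n$ is $O(n^{-1/2})$. The total count alone therefore gives

$$D(S\|\Pi(n))\ge\tfrac12\ln n-O(1).$$

The matching upper bound is (3). Finally, the event $|S(1)-n|\le n^{1/4}$ has probability tending to one, while its Poisson probability tends to zero.

**Proof of Point (2).** Take $g=m$ and $n=2m$, for an integer $m\ge5$. Let the intensity be one on $(0,m]$. After time $m$, let it be one while the count is odd, and zero once the count is even.

The additional trading time is stochastically bounded by a standard exponential variable $\tau$. The difference $\Lambda-m$ is nonnegative and exceeds that time by at most one. Hence

$$\mathbb EK(\Lambda,g)\le\mathbb E(\tau+1)^2/m=5/m .$$

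The final count is even with probability at least $1-e^{-m}>0.99$, and its mean is at most $m+1$. Choose $m=\lfloor1/(10\eta)\rfloor-1\ge1/(15\eta)$. Either randomisation then changes nothing with probability at least $0.9$. So the randomised count is even with probability at least $0.89$, against at most $0.51$ for the Poisson count.

By Pinsker's inequality the relative entropy exceeds $1/4$. Hence $C\ge m/20\ge1/(300\eta)$. Without randomisation, $m$ is arbitrary. ■

#### A.1.5 Proof of Corollary 1

Mapping a sample to the indicator of $\mathcal A$ gives the standard bound

$$\Pr(X\in\mathcal A)\le\frac{D(X\|Y)+\ln2}{\ln(1/\Pr(Y\in\mathcal A))}.$$

Points (1) and (2) follow from (2) and (1), respectively.

For Point (3), by (4) it suffices to show that $\mathbb E\int\phi(\Lambda/(nh))h\,dt\to0$. The mean ergodic theorem gives $\Lambda/(nh)\to1$ in measure under the product of $\Pr$ and $h\,dt$. By convexity, $\phi(\Lambda/(nh))$ is at most the average of the $\phi(\lambda^{(i)}/h)$. These are identically distributed and integrable, so their averages are uniformly integrable. ■

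#### A.1.6 Proof of Theorem 4

Fix $\epsilon>0$. Take $\mathcal V$ from Condition 3, and let $\hat v$ attain the minimum there. Take $n$ large enough that the expectation in that condition is below $\epsilon$, and $|v|\le\delta\sqrt n/4$ for all $v\in\mathcal V$.

**Truncation.** Let $c=nh+nd/2$, $\Lambda_i=\sum_{j\le i}\lambda^{(j)}$ and

$$\tilde\lambda^{(i)}=\Lambda_i\wedge c-\Lambda_{i-1}\wedge c .$$

Keep a trade at time $t$ of day $i$ with probability $\tilde\lambda^{(i)}(t)/\lambda^{(i)}(t)$. The retained trades have pooled process $\tilde S$ and pooled intensity $\tilde\Lambda=\Lambda\wedge c$.

On $\{\Lambda>c\}$ we have $U_n>\delta\sqrt n/2$, and so $U_n\le2|U_n-\hat v|$. Hence

$$\Pr(\tilde S\ne S)\le\mathbb E\int(\Lambda-c)_+dt\le\frac2\delta\,\mathbb E\int U_n^2\,1_{\{\Lambda>c\}}h\,dt\le\frac{8\epsilon}\delta .$$

**Coupling.** Take an independent unit Poisson process on $(0,1]\times(0,\infty)$. For $|v|\le\delta\sqrt n/4$, let $W_v$ be $\tilde S$ plus the first coordinates of the points lying under the graph of

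$$n(h+d)+\sqrt n\,vh-\tilde\Lambda\ge0 .$$

Lemma 1 with $r=1$ shows that, for each fixed $v$, $W_v$ is Poisson with intensity $n(h+d)+\sqrt n\,vh$.

Write $v=v_+-v_-$. Each of $W_v$ and $W_0$ is obtained from $W_{-v_-}$ by adding an independent Poisson process. The added intensities are $\sqrt n\,v_+h$ and $\sqrt n\,v_-h$, respectively. The law of $W_{-v_-}$ has bounded relative entropy w.r.t. that of $\Pi_n$, so it is contiguous to it. Stability therefore gives $F_n(W_v)-F_n(W_0)\to0$ in probability. Since $\mathcal V$ is finite, this also holds for $v=\hat v$. Hence

$$\mathbb EF_n(W_{\hat v})-\mathbb EF_n(\Pi_n)\to0 .$$

**Comparison.** Let $\tilde U=(\tilde\Lambda-nh)/(\sqrt n\,h)$, and note that $|\tilde U-\hat v|\le|U_n-\hat v|$. Given the data and $\tilde S$, the process $W_{\hat v}-\tilde S$ is Poisson with intensity $nd+\sqrt n(\hat v-\tilde U)h$. Its relative entropy w.r.t. $\Pi(nd)$ is at most $\delta^{-1}\int(\hat v-\tilde U)^2h\,dt$.

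By Pinsker's inequality, $W_{\hat v}$ is within $\sqrt{\epsilon/(2\delta)}$ of $\tilde S+\Pi(nd)$ in total variation. Combining the three steps,

$$\limsup_n\big|\mathbb EF_n(S+\Pi(nd))-\mathbb EF_n(\Pi_n)\big|\le\frac{8\epsilon}\delta+\sqrt{\frac\epsilon{2\delta}} .$$

Let $\epsilon\to0$. ■

#### A.1.7 Proof of Corollary 2

By Theorem 4 and the union bound, it suffices to show that the indicator of the event is stable.

Adding $\Pi(\sqrt n\,vh)$ changes the mean count in a bin from $m=O(n/L)$ to $m(1+\varepsilon)$, with $\varepsilon=O(n^{-1/2})$. Both orders are uniform over the bins. The likelihood ratio $\ell$ of the two Poisson laws satisfies

$$\mathbb E\ell^j=\exp\big(m[(1+\varepsilon)^j-1-j\varepsilon]\big).$$

The exponents are $O(1/L)$ for $j\le4$. Expanding them gives

$$\mathbb E(\ell-1)^4=m\varepsilon^4+O(L^{-2})=O\big((nL)^{-1}+L^{-2}\big).$$

Counts can only increase. So the probability of crossing an end of $[a_l,b_l]$ equals the change in the corresponding tail probability. By Hölder's inequality this is at most $(\mathbb E(\ell-1)^4)^{1/4}L^{-3/4}$. Summing over both ends of all $L$ intervals gives $O(n^{-1/4}+L^{-1/4})\to0$. ■
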